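# ON LEARNING LINEAR MODELS WITH A CONCURRENT VERIFIER OVER $n$ INPUTS: A QUADRATIC LOWER BOUND AND A NEARLY MATCHING UPPER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *concurrent verifier* (CV) can enforce a joint requirement on $n$ predictions by returning the feasible labeling with the highest score. A recent margin analysis suggests that training with such a verifier takes $n$ times as much data as ordinary training. We determine the worst-case cost, up to logarithmic factors, for linear models with $d\ge2$ features and $K\ge2$ labels on i.i.d. examples. For large $n$ and small $\epsilon$, selecting a linear model with expected excess error $\epsilon$ takes $\tilde\Theta(Kn(n+d)/\epsilon^2)$ examples. Thus the cost can be quadratic in $n$ even with two features and two labels. The upper bound holds for every requirement and replaces the product $nd$ in standard bounds by the sum $n+d$. We also show that a learner allowed to give the same verifier a nonlinear score can compete with every linear model using only $\tilde O(K(n+d)/\epsilon^2)$ examples. For fixed $K$, this too is optimal up to a logarithm.

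## 1 INTRODUCTION

Predictions that are reasonable one at a time can be unacceptable together. A concurrent verifier (Nishino et al., 2022) is a module that corrects a model's outputs so that they meet a requirement. Anonymous (n.d.) extended it to requirements on $n$ input-output pairs and proved a margin bound for *learning time verification* (LTV), in which a hypothesis is selected with the verifier in place. That paper observes that its bound is comparable to the single-input bound once the training set is $n$ times larger.

The analysis gives no lower bound, and it does not compare the learned model with the best verified model. It therefore leaves open whether the factor $n$ can be removed, and whether it is even enough to find a nearly optimal model.

We answer both questions for the linear scores used by logistic regression and multi-class SVMs, under the rule that returns the highest-scoring feasible labeling. Without a verifier, these models need $\tilde\Theta(Kd/\epsilon^2)$ examples. With one, standard multi-class bounds give $\tilde O(Kdn^2/\epsilon^2)$. Our results assume i.i.d. examples and do not limit computation. The lower bounds are worst-case over features, requirements and distributions, for $K,d\ge2$, large $n$ and small $\epsilon$.

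**A quadratic lower bound:** Every LTV learner needs $\Omega(Kn(n+d)/\epsilon^2)$ examples. The factor $n$ cannot be removed, and it is insufficient when $n$ is much larger than $d$ (§5).

**An additive generalization bound:** For every requirement, $\tilde O(K(n+d)/\epsilon^2)$ training tuples give uniform convergence. Hence the lower bound is tight up to logarithmic factors, and empirical risk minimization attains it (§6).

**Leaving the hypothesis class:** A learner that may output any scoring function needs only $\tilde O(K(n+d)/\epsilon^2)$ examples. It still needs $\Omega((n+Kd)/\epsilon^2)$ (§7).

### 1.1 USE CASES

**Job assignment and robustness:** Anonymous (n.d.) motivates joint requirements by asking that every job receive a worker, or that nearby inputs receive equal labels. Our upper bounds cover both. Our lower bounds use purpose-built requirements, so they limit guarantees that hold for all requirements. They do not show that these two examples are hard.

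**Predicting and then optimizing:** A common pipeline scores $n$ items with one shared linear model and passes the scores to a combinatorial solver. For i.i.d. items, our generalization bound controls the solver's labeling error, however its feasible set depends on the items.

## 2 RELATED WORK

Nishino et al. (2022) and Wang et al. (2023) analyze generalization under constraints on the output for one input. The closest result for several inputs is Theorem 8.2 of Anonymous (n.d.), reviewed in §4.

A tuple can be viewed as one example with $K^n$ possible labels. Linear predictors have Natarajan dimension at most their number of parameters (Daniely & Shalev-Shwartz, 2014). This gives deviations of order $\sqrt{Kd\log(mK^{2n})/m}$ on $m$ tuples, as in the predict-then-optimize bounds of El Balghiti et al. (2019). For general feature maps, Daniely and Shalev-Shwartz show that some empirical risk minimizers do pay the product of the dimension and the logarithm of the number of labels. We show that independence within a tuple removes this product. Our lower bound applies to all LTV learners, including those that regroup their examples into new tuples.

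Independence has been exploited before. Cai & Daskalakis (2017) bound deviations one coordinate at a time. Guo et al. (2021) obtain tight bounds for arbitrary classes when every marginal has small support. Our upper bounds do not depend on support size.

Several ingredients are borrowed. Storing many bits in two parameters through points in convex position follows Daniely & Shalev-Shwartz (2014) and the large planar shadows of 0/1-polytopes of Kortenkamp et al. (1997). We generate such points by the subset-sum argument of Erdős & Rényi (1965), and we use Assouad's method (Tsybakov, 2009). Our counting lemma rests on the unique decomposition of a vertex of a Minkowski sum (Gritzmann & Sturmfels, 1993). The repeated resampling in §6 resembles the fragmentation argument of Alweiss et al. (2021). The learner of §7 adapts ideas from decision calibration (Zhao et al., 2021) and omniprediction (Gopalan et al., 2023).

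## 3 PRELIMINARIES

The input domain $\mathcal X$ is countable, which avoids questions of measurability, and the label set is $\mathcal Y=[K]$. Examples are drawn i.i.d. from a distribution $\mathcal D$ with input marginal $\mathcal D_{\mathcal X}$. A feature map $\phi:\mathcal X\to\mathbb R^d$ defines the class $\mathcal H$ of scoring functions
$$h_W(x,k)=\mathbf w_k^\top\phi(x),\qquad W=(\mathbf w_1,\dots,\mathbf w_K)\in\mathbb R^{K\times d}.$$
Throughout, $n,K\ge2$ and $\log$ has base two. The symbol $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $K,n,d,1/\epsilon$.

## 4 CONCURRENT VERIFIER

A requirement is a function $c:(\mathcal X\times\mathcal Y)^n\to\{0,1\}$. A labeling $\mathbf y$ is *feasible* for $\mathbf x$ if $c(\mathbf x,\mathbf y)=1$, and every $\mathbf x$ is assumed to have one. Given any scoring function $h$, the verifier returns
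$$V_h(\mathbf x)=\operatorname*{argmax}_{\mathbf y:\,c(\mathbf x,\mathbf y)=1}\ \sum_{i=1}^n h(x_i,y_i),$$
breaking ties lexicographically. We write $V_W$ when $h=h_W$. The error of the verified model is
$$L(h)=\mathbb E_{(\mathbf x,\mathbf y)\sim\mathcal D^n}\Big[\frac1n\sum_{i=1}^n\mathbf 1_{V_h(\mathbf x)_i\ne y_i}\Big].$$
Its empirical version on a sample $S$ of $m$ independent tuples is $\hat L_S(h)$. Such a sample contains $mn$ examples.

**Theorem 4.1** (Theorem 8.2 of Anonymous (n.d.)). *Fix $\rho,\delta>0$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$L(h)\le \hat L_{S,\rho}(h)+\frac{4K\sqrt{2n}}{\rho}\mathcal R_{mn}(\Pi_1(\mathcal H))+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

Here $\mathcal R_{mn}(\Pi_1(\mathcal H))$ is the Rademacher complexity of the functions $h(\cdot,k)$, so the bound is meant for norm-bounded classes. The empirical margin loss $\hat L_{S,\rho}$ charges a tuple in full as soon as one label is wrong. The theorem therefore does not bound excess error, and our lower bound does not contradict it.

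**Sample complexity:** A learner knows $\phi$ and $c$, may be randomized, and receives $N$ examples. It is *$\epsilon$-accurate* if its output satisfies
$$\mathbb E\,L(\hat h)\le\inf_{h\in\mathcal H}L(h)+\epsilon\qquad\text{for every }\mathcal D.$$
For given $K,n,d,\epsilon$, let $N_{\rm LTV}$ be the least $N$ such that every $(\mathcal X,\phi,c)$ admits an $\epsilon$-accurate learner with output in $\mathcal H$. Define $N_{\rm free}$ in the same way, allowing any scoring function as output.

## 5 A QUADRATIC LOWER BOUND

**Theorem 5.1.** *There are absolute constants $n_0$ and $C$ such that, for $n\ge n_0$, $K,d\ge2$ and $0<\epsilon\le1/56$,*
$$N_{\rm LTV}\ge\frac{Kn(n+d)}{C\epsilon^2}.$$
*The bound is witnessed by a finite domain and a permutation-invariant requirement that can be checked in polynomial time. It holds even if the learner knows the conditional distribution of the label given the input.*

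The proof is in Appendix A. It combines two effects. First, subset sums of random features let the verifier read $\Omega(n)$ binary digits from each weight vector, as well as the signs of its other coordinates. Choosing $W$ then amounts to answering $\Omega(K(n+d))$ binary questions. Second, one input of frequency $1/n$ selects the question, and the answer decides about half of the tuple's labels. Only one example in $n$ helps the learner to answer.

The features in this construction have $\Theta(n)$ bits. Rescaling them into the unit ball changes nothing.

## 6 AN ADDITIVE GENERALIZATION BOUND

One might try to store $\Omega(n)$ digits in every pair of coordinates of $W$, and so match the standard bound $\tilde O(Kdn^2/\epsilon^2)$. The next theorem shows that this is impossible for independent inputs. Define
$$\Delta=K(d+n\log n)\log n\,\log K.$$

**Theorem 6.1.** *For every $\phi,c,\mathcal D$ and $m\ge2$,*
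$$\mathbb E\sup_{h\in\mathcal H}|L(h)-\hat L_S(h)|\le C\sqrt{\frac{\Delta\log m}{m}}.$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$, the supremum exceeds this bound by at most $\sqrt{\ln(1/\delta)/(2m)}$.*

The proof is in Appendix B. If many tuples are assembled from a small pool of inputs, all of the verifier's outputs can be recovered by counting how often each input receives each label. Independent tuples need not share any inputs. However, the output on one tuple is almost determined by the outputs on its random mixtures with a common auxiliary tuple. After about $\log n$ rounds of mixing, nearly all entries come from a pool of $O(n\log n)$ inputs, and the count applies.

An empirical risk minimizer has excess error at most twice the supremum above. Together with Theorem 5.1, this gives the following.

**Corollary 6.2.** *For the parameters of Theorem 5.1,*
$$\frac{Kn(n+d)}{C\epsilon^2}\le N_{\rm LTV}\le\frac{Cn\Delta\log(\Delta/\epsilon)}{\epsilon^2}.$$
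*In particular, $N_{\rm LTV}=\tilde\Theta(Kn(n+d)/\epsilon^2)$.*

Up to logarithmic factors, a joint requirement thus multiplies the worst-case sample size by $n(1+n/d)$.

## 7 LEAVING THE HYPOTHESIS CLASS

The hard instance of Theorem 5.1 is difficult because the learner must express its knowledge through $W$. Removing this restriction saves a factor of nearly $n$, with the verifier and the benchmark unchanged.

**Theorem 7.1.** *For $0<\epsilon\le1/2$,*
$$N_{\rm free}\le\frac{CK(n+d)\log(Knd/\epsilon)}{\epsilon^2}.$$
*For the parameters of Theorem 5.1, $N_{\rm free}\ge(n+Kd)/(C\epsilon^2)$.*

The proof is in Appendix C. The learner builds a score whose residual has little correlation with the decisions of verified linear models and with its own verified decisions. It simulates the other $n-1$ inputs using only $O(1/\epsilon^2)$ unlabeled tuples, which it reuses across labeled examples. We make no claim about its running time.

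## 8 CONCLUSION

For linear models on i.i.d. examples, learning time verification over $n$ inputs has worst-case sample complexity $\tilde\Theta(Kn(n+d)/\epsilon^2)$. The requirement acts like $n$ additional features, and selecting a model from the class costs a further factor of about $n$ or more. It remains open to settle the logarithmic factors, the dependence of $N_{\rm free}$ on $K$ when $n>d$, and the rates for particular requirements such as job assignment.

## REPRODUCIBILITY STATEMENT

Appendices A–C prove the three new theorems. None of the proofs uses Theorem 4.1.

## A PROOF OF THEOREM 5.1

Let $b=\lfloor n/100\rfloor$ and $Q=4^b$. A *ruler* is an input identified with a vector $v\in\mathbb Z^2$, with features $(v,0,\dots,0)$. A random ruler is of one of three equally likely kinds: a uniform point of $\{0,\dots,Q-1\}^2$, the vector $(-Q,0)$, or the vector $(0,-Q)$. Call a tuple *complete* if, for each integer $0\le t<2^b$, some set of its ruler positions has sum $(t,t^2)$.

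**Lemma A.1.** *Suppose each of $n-1$ independent inputs is a random ruler with probability $1/2$. For large $n$, a tuple containing them is complete with probability at least $0.99$.*

*Proof.* With probability tending to one, each kind appears at least $9b$ times. Condition on such an assignment of kinds, and reduce the first $9b$ rulers of the first kind modulo $Q$. They are independent and uniform in $\mathbb Z_Q^2$, a group of size $2^{4b}$. Their sums over distinct nonempty subsets are uniform and pairwise independent. By Chebyshev's inequality and a union bound, some group element is missed with probability at most $2^{8b}/(2^{9b}-1)$, which tends to zero.

If none is missed, then for each $t$ some subset has integer sum $(t,t^2)+Q(k_1,k_2)$ with $0\le k_1,k_2<9b$. Add $k_1$ rulers of the second kind and $k_2$ of the third. $\square$

**Lemma A.2.** *Let $\theta$ be uniform on $\{\pm1\}^\kappa$. Suppose that sample laws whose parameters differ in one coordinate have KL divergence at most $0.3$ nats. Then every possibly randomized statistic $u$ with $|u|\le a$ satisfies $\mathbb E[\theta_qu]\le0.4a$ for each $q$.*

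*Proof.* Fix the other coordinates. By Pinsker's inequality, the two sample laws have total variation distance at most $\sqrt{0.15}<0.4$. Hence $\frac12(\mathbb E_+u-\mathbb E_-u)\le0.4a$. $\square$

We set $\gamma=28\epsilon\le1/2$. Coins with success probabilities $(1\pm\gamma)/2$ have KL divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

*Proof of Theorem 5.1.* **Inputs.** Let $\lambda(+1)=1$ and $\lambda(-1)=2$. Let $\beta_j(t)$ be $+1$ if the $j$th binary digit of $t$ is one, and $-1$ otherwise. A *question* is a pair $q=(g,j)\in[K-1]\times[b+d-2]$. There are $\kappa=(K-1)(b+d-2)$ questions. Besides rulers, the domain contains:

- Two *fillers* $f_\tau$, $\tau=\pm1$, with zero features and true label $\lambda(\tau)$.
- Two *keys* $(q,s)$, $s=\pm1$, for each question $q=(g,j)$. Their feature vector is zero if $j\le b$, and the basis vector $e_{j-b+2}$ otherwise.

Rulers and keys have uniformly random true labels. For $\theta\in\{\pm1\}^\kappa$, the distribution $\mathcal D_\theta$ gives key $(q,s)$ probability
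$$\frac{1+\gamma\theta_qs}{2n\kappa}.$$
An input that is not a key is a random ruler with probability $1/2$, and each filler with probability $1/4$.

**Requirement.** If a tuple does not have exactly one key position, only the all-$K$ labeling is feasible. Otherwise, let its key be $((g,j),s)$. The feasible labelings are as follows, and each carries a sign $\beta$.

- If $j\le b$, choose an integer $0\le t<2^b$ and a set $I$ of ruler positions with sum $(t,t^2)$. Label $I$ by $g$, and label the key and the other rulers by $K$. The sign is $\beta=\beta_j(t)$. The choice $I=\emptyset$ is always available.
- If $j>b$, label all rulers by $K$. Label the key either by $g$, with $\beta=+1$, or by $K$, with $\beta=-1$.

In both cases, each filler $f_\tau$ must receive $\lambda(\tau s\beta)$. All fillers are thus correct if $\beta=s$, and all are wrong otherwise. This requirement is permutation-invariant. Checking it takes label comparisons, one vector sum and one squaring.

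**Error of any linear model.** Let $F$ be the fraction of filler positions and $\beta_W$ the sign of the labeling chosen by $V_W$. Put
$$u_q(W)=\mathbb E[F\beta_W\mid\text{the only key is }(q,s)].$$
This does not depend on $\theta$. It does not depend on $s$ either. Indeed, flipping $s$ and all filler types preserves the law of the non-key inputs, the feasible label vectors, their signs and their scores. Moreover, $|u_q(W)|\le(n-1)/(2n)\le1/2$.

A tuple has exactly one key with probability $p_1=(1-1/n)^{n-1}\ge1/e$. On such a tuple the fillers contribute loss $F(1-s\beta_W)/2$. No other contribution to the expected loss depends on $W$. Therefore, with $A$ independent of $W$, the error under $\mathcal D_\theta$ is
$$L(h_W)=A-\frac{p_1\gamma}{2\kappa}\sum_q\theta_qu_q(W).\tag{1}$$

**A good linear model.** For $g<K$, choose $0\le t_g<2^b$ with $\beta_j(t_g)=\theta_{g,j}$ for all $j\le b$. Define $W_\theta$ by $\mathbf w_K=0$ and
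$$\mathbf w_g=(2t_g,\,-1,\,\theta_{g,b+1},\dots,\theta_{g,b+d-2}).$$
For $j\le b$, a feasible labeling has score $t_g^2-(t-t_g)^2$, so on a complete tuple the verifier selects $t=t_g$. For $j>b$, it compares the scores $\theta_q$ and $0$. In both cases it selects sign $\theta_q$ on complete tuples. Lemma A.1 gives
$$\theta_qu_q(W_\theta)\ge\frac{n-1}{2n}-0.02\ge0.4.$$

**Any learner.** Let $N\le n\kappa/(10\gamma^2)$ and draw $\theta$ uniformly. Flipping $\theta_q$ affects only two keys of total mass $1/(n\kappa)$, so the sample laws have KL divergence at most $3N\gamma^2/(n\kappa)\le0.3$. Lemma A.2 gives $\mathbb E[\theta_qu_q(\hat W)]\le0.2$. By (1), the excess error averaged over $\theta$ is at least $\gamma/(10e)>\epsilon$. Since $\kappa=\Omega(K(n+d))$, the theorem follows. $\square$

## B PROOF OF THEOREM 6.1

We first count outputs on tuples that share most of their entries.

**Lemma B.1.** *Let $P$ be a set of at most $p$ inputs. Fix $M$ tuples, each with at most $r$ positions whose entries lie outside $P$. As $W$ varies, the list of outputs of $V_W$ on these tuples takes at most*
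$$(3nMK^{2r})^{K(p+d)}$$
*values. If $r=0$, it takes at most $(2nM)^{Kp}$ values.*

*Proof.* A *subproblem* consists of one tuple and an assignment of labels to its outside positions that extends to a feasible labeling. Its answer under $W$ is the lexicographically first feasible extension of maximum score. There are at most $MK^r$ subproblems. For $x\in P$ and $k\in[K]$, let $\nu_W(x,k)$ count the positions, over all answers, at which $x$ receives label $k$.

We claim that $\nu_W$ determines every answer. Suppose $\nu_W=\nu_{W'}$. Outside labels are fixed in each subproblem, so the two lists of answers have the same total $h_W$-score. Each $W$-answer maximizes that score in its subproblem, and hence so does each $W'$-answer. Thus no $W'$-answer precedes the corresponding $W$-answer lexicographically. Exchanging $W$ and $W'$ proves the claim.

There are therefore at most $(nMK^r+1)^{Kp}$ lists of answers, which settles the case $r=0$. In general, fix one list. The output on each tuple is found by comparing at most $K^r$ fixed labelings. All outputs are then determined by the signs of at most $MK^{2r}$ linear forms in $W$. An arrangement of $t$ hyperplanes in $\mathbb R^{Kd}$ has at most $\sum_{i\le Kd}2^i\binom ti\le(2t+1)^{Kd}$ faces. Multiplying the two counts proves the lemma. $\square$

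The next lemma uses independence within a tuple. We write $\operatorname{Ent}$ for Shannon entropy in bits.

**Lemma B.2.** *Let $W$ be random with finite support, and let $X^1,\dots,X^m\sim\mathcal D_{\mathcal X}^n$ be independent of each other and of $W$. Then*
$$\operatorname{Ent}\big(V_W(X^1),\dots,V_W(X^m)\mid X^1,\dots,X^m\big)\le C\Delta\log(mn).$$

*Proof.* Put $J=\lceil\log n\rceil$ and $M=mn$. Independently draw tuples $Z^1,\dots,Z^J\sim\mathcal D_{\mathcal X}^n$ and uniform masks $\sigma_{j,a}\in\{0,1\}^n$, for $j\in[J]$ and $a\in[M]$. Let $T_{j,a}(\mathbf x)$ replace $x_i$ by $Z^j_i$ at every position where $\sigma_{j,a}$ is one. Define
$$O_0(\mathbf x)=V_W(\mathbf x),\qquad O_j(\mathbf x)=\big(O_{j-1}(T_{j,a}(\mathbf x))\big)_{a\in[M]}.$$
Thus $O_j(\mathbf x)$ lists the outputs on $M^j$ tuples made from entries of $\mathbf x,Z^1,\dots,Z^j$. Let $\mathcal E$ consist of all the tuples $X^\ell,Z^j$ and all the masks.

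**One round of mixing.** Fix $j$ and $\ell$. Put $U_0=X^\ell$ and $U_a=T_{j,a}(X^\ell)$ for $a\in[M]$. We claim that $(U_0,\dots,U_M)$ is exchangeable.

To see this, take two independent tuples and mix them according to i.i.d. uniform masks $\tau_0,\dots,\tau_M$. The resulting mixtures are exchangeable. Swapping the two tuples' entries at any set of positions preserves their joint law. Hence the zeroth mixture, its complementary mixture, and the masks $\tau_a\oplus\tau_0$ have the joint law of $X^\ell$, $Z^j$ and $(\sigma_{j,a})_a$. This proves the claim.

The sequence $(U_a)$ is also independent of $W$ and of the auxiliary tuples and masks at levels below $j$. Let $\mathcal F$ consist of $(U_a)$ and those lower-level tuples and masks, and put $\xi_a=O_{j-1}(U_a)$. Together the $\xi_a$ list outputs on at most $2M^J$ tuples made from at most $(J+1)n$ inputs. By Lemma B.1 with $r=0$,
$$\operatorname{Ent}(\xi_0,\dots,\xi_M\mid\mathcal F)\le B:=K(J+1)n\log(4nM^J).$$
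The $M+1$ quantities $\operatorname{Ent}(\xi_a\mid(\xi_{a'})_{a'\ne a},\mathcal F)$ are equal by exchangeability. By the chain rule, their sum is at most $B$. Since $\mathcal E$ determines $\mathcal F$,
$$\operatorname{Ent}\big(O_{j-1}(X^\ell)\mid O_j(X^\ell),\mathcal E\big)\le\frac B{M+1}.$$
Summing over $j$ and $\ell$, and using $Jm\le M$, gives
$$\operatorname{Ent}\big((O_0(X^\ell))_\ell\mid\mathcal E\big)\le B+\operatorname{Ent}\big((O_J(X^\ell))_\ell\mid\mathcal E\big).\tag{2}$$

**After all rounds.** A position retains its entry from $X^\ell$ only if all $J$ masks applied to it vanish there. For each of the $M^J$ mask sequences, the number $R$ of such positions is binomial with parameters $n$ and $2^{-J}$. Thus $\mathbb E2^R=(1+2^{-J})^n\le e$. By Jensen's inequality, the maximum $r$ over all sequences satisfies $\mathbb Er\le\log(eM^J)$.

Apply Lemma B.1 with $P$ the set of entries of $Z^1,\dots,Z^J$. The last entropy in (2) is at most
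$$K(nJ+d)\,\mathbb E\log(3nmM^JK^{2r})\le CK(nJ+d)J\log M\log K.$$
Both this quantity and $B$ are at most $C\Delta\log(mn)$. Finally, the auxiliary tuples and masks are independent of $(W,X^1,\dots,X^m)$, so the left side of (2) equals the entropy in the statement. $\square$

Define the pseudometric $\operatorname{dis}(W,W')=\mathbb P_{X\sim\mathcal D_{\mathcal X}^n}[V_W(X)\ne V_{W'}(X)]$.

**Lemma B.3.** *For $0<\alpha\le1/2$, the parameter space has an $\alpha$-net $\mathcal W$ in this pseudometric with $\log|\mathcal W|\le C\Delta\log(\Delta/\alpha)$.*

*Proof.* Take any finite set with pairwise distances above $\alpha$, and write its size as $2^z$. We may assume $z\ge1$. Let $W$ be uniform on this set and put $m=\lceil2z/\alpha\rceil$. Some pair agrees on all $m$ random tuples with probability at most $2^{2z-1}e^{-\alpha m}\le1/2$. Otherwise the outputs identify $W$.

Lemma B.2 therefore gives $z/2\le C\Delta\log(3zn/\alpha)$. Since $n\le\Delta$, this implies $z\le C\Delta\log(\Delta/\alpha)$. A separated set of maximum size is the required net. $\square$

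*Proof of Theorem 6.1.* We may assume $m\ge\Delta\log m$, since otherwise the bound is trivial. In particular, $m\ge\max(n,K,6)$. Put $k_*=\lceil\log(2n+4)\rceil$. For $2\le k\le k_*$, let $\alpha_k=m^{-2^k}$. Lemma B.3 gives $\alpha_k$-nets with
$$|\mathcal W_k|\le m^{C_0\Delta2^k}$$
for an absolute constant $C_0$. Let $\pi_kW$ be a point of $\mathcal W_k$ nearest to $W$.

**Consecutive nets.** For $k<k_*$, a fixed pair at distance at most $2\alpha_k$ disagrees on at least $s$ training tuples with probability at most $(2m\alpha_k)^s\le m^{-s2^{k-1}}$. Take $s=\lceil6C_0\Delta\rceil+2$. A union bound over such pairs in $\mathcal W_k\times\mathcal W_{k+1}$ gives failure probability at most $m^{-2^k}$. These probabilities sum to at most $1/m$.

**Below the finest net.** Put $\Lambda=3nK^{2n}$, $t=\Lambda m^2$ and $s'=4Kd+1$. Since $2t\le m^{2n+4}$, we have $\alpha_{k_*}\le1/(2t)$. Let $E$ be the event that some pair $W,W'$ at distance at most $\alpha_{k_*}$ disagrees on at least $s'$ training tuples.

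Draw $t-m$ further tuples. Given a training sample in $E$, its witnessing pair agrees on all the new tuples with probability at least $1/2$. By Lemma B.1 with $p=0$ and $r=n$, pairs of parameters produce at most $(\Lambda t)^{2Kd}=(\Lambda m)^{4Kd}$ disagreement sets on the $t$ tuples. After a uniform permutation, a fixed set of at least $s'$ indices lies among the first $m$ with probability at most $(m/t)^{s'}=(\Lambda m)^{-s'}$. Hence $\mathbb P(E)\le2/(\Lambda m)\le1/m$.

**Combining the estimates.** With probability at least $1-2/m$, every $W$ agrees with $\pi_2W$ on all but $k_*s+s'\le C\Delta\log n$ training tuples. Their true errors differ by at most $m^{-4}$. Hoeffding's maximal inequality on $\mathcal W_2$ now gives
$$\mathbb E\sup_{h\in\mathcal H}|L(h)-\hat L_S(h)|\le C\sqrt{\frac{\Delta\log m}m}+\frac{C\Delta\log n}m+\frac3m.$$
The first term dominates, because $\Delta\log n\le\Delta\log m\le m$. Replacing one tuple changes the supremum by at most $1/m$, so McDiarmid's inequality gives the probability bound. $\square$

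## C PROOF OF THEOREM 7.1

*Proof of the upper bound.* It suffices to achieve excess error $C\epsilon$ and then rescale $\epsilon$. View scores as maps $\mathcal X\to\mathbb R^K$, with inner product $\langle f,g\rangle=\mathbb E[f(x)^\top g(x)]$ and its norm. Let $\eta(x)$ be the conditional label distribution.

A *context* is a pair $\omega=(i,\mathbf x)$, with $i$ uniform in $[n]$ and $\mathbf x\sim\mathcal D_{\mathcal X}^n$. Let $g_h^\omega(x)$ be the basis vector of the label that $V_h$ assigns to position $i$ after $x_i$ is replaced by $x$. Put $g_h=\mathbb E_\omega g_h^\omega$, so that $L(h)=1-\langle\eta,g_h\rangle$. For any score $s$, the verifier maximizes the total $s$-score, so $\langle s,g_h\rangle\le\langle s,g_s\rangle$. Consequently,
$$L(s)-L(h)\le\langle\eta-s,\,g_h-g_s\rangle.\tag{3}$$

Set $T=\lceil\epsilon^{-2}\rceil$, $B=\lceil C_1K(n+d)\log(Knd/\epsilon)\rceil$ and $R=BT$. Fix a context. By Lemma B.1 with $p=n$ and $r=1$, the functions $g_h^\omega$, $h\in\mathcal H$, have at most $\Gamma=(6nRK^2)^{K(n+d)}$ restrictions to any $2R$ inputs. For a sufficiently large absolute constant $C_1$, we have $\log\Gamma\le B$.

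**Finite sets of experts.** Draw contexts $\omega_1,\dots,\omega_T$ and $R$ further inputs. For each $a\in[T]$, form $\mathcal G_a$ by keeping one function of $\{g_h^{\omega_a}:h\in\mathcal H\}$ for each restriction to these inputs. Then $\log|\mathcal G_a|\le B$.

Fix a comparator $h\in\mathcal H$, and let $g_a^*\in\mathcal G_a$ agree with $g_h^{\omega_a}$ on the $R$ inputs. We use the double-sampling bound of Blumer et al. (1989). If a family of sets has at most $\Gamma$ traces on any $2R$ points and $z\ge8/R$, then the probability that some set of measure above $z$ misses $R$ i.i.d. points is at most $2\Gamma2^{-zR/2}$. Applying it to the disagreement sets with $g_h^{\omega_a}$ and integrating over $z$ gives
$$\mathbb E\|g_a^*-g_h^{\omega_a}\|^2\le CB/R\le C\epsilon^2.$$
Independence of the contexts also gives $\mathbb E\|T^{-1}\sum_ag_h^{\omega_a}-g_h\|^2\le1/T$. Thus $g^*=T^{-1}\sum_ag_a^*$ satisfies
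$$\mathbb E\|g^*-g_h\|\le C\epsilon.\tag{4}$$

**The learner.** Divide the rounds $t=1,\dots,R$ into $T$ blocks of length $B$, and let $\bar t$ be the first round of the block containing $t$. Start with $s_1(x)=(1/K,\dots,1/K)$. Run one copy of Hedge (Freund & Schapire, 1997) on each $\mathcal G_a$. For any rewards in $[-1,1]$, its regret over $R$ rounds is at most $C\sqrt{R\log|\mathcal G_a|}$.

At the start of each block, draw a fresh context $\omega$, and set $v_t=g^\omega_{s_{\bar t}}$ throughout the block. In round $t$:

1. Let $f_t$ be the average over $a$ of Hedge's current weighted mean of $\mathcal G_a$.
2. Draw a fresh example $(x_t,y_t)$. Give each expert $g$ the reward $(e_{y_t}-s_t(x_t))^\top g(x_t)$.
3. Let $s_{t+1}$ be the pointwise Euclidean projection of $s_t+\alpha(f_t-v_t)$ onto the probability simplex, where $\alpha=\epsilon/B$.

The output is $s_{\bar t}$ for a uniformly random round $t$. The learner uses $2nT+2R=O(R)$ examples.

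**Analysis.** Expectations below include the uniform choice of $t$. Each example $(x_t,y_t)$ is independent of $s_t,f_t,g^*$. Averaging the regret bounds over $a$ therefore gives
$$\mathbb E\langle\eta-s_t,\,g^*-f_t\rangle\le C\sqrt{B/R}\le C\epsilon.\tag{5}$$
The simplex contains $\eta(x)$ and has diameter $\sqrt2$. Since projection is nonexpansive,
$$\|\eta-s_{t+1}\|^2\le\|\eta-s_t\|^2-2\alpha\langle\eta-s_t,\,f_t-v_t\rangle+2\alpha^2.$$
Telescoping yields
$$\mathbb E\langle\eta-s_t,\,f_t-v_t\rangle\le\frac1{\alpha R}+\alpha\le2\epsilon.\tag{6}$$
Also, $\|s_t-s_{\bar t}\|\le\sqrt2\,\alpha B=\sqrt2\,\epsilon$. Combining this with (4)–(6) and Cauchy–Schwarz gives
$$\mathbb E\langle\eta-s_{\bar t},\,g_h-v_t\rangle\le C\epsilon.$$
Given the history before its block, $v_t$ has mean $g_{s_{\bar t}}$. By (3), $\mathbb EL(s_{\bar t})\le L(h)+C\epsilon$. The learner does not depend on $h$, so this holds for every comparator. $\square$

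*Proof of the lower bound.* We use the notation of Appendix A. An input is a random ruler with a uniform label with probability $1/2$. Otherwise it is one of $\kappa$ equally likely *targets*. Target $q$ has two distinct designated labels $\lambda_q(\pm1)$. Its true label is $\lambda_q(\theta_q)$ with probability $(1+\gamma)/2$, and $\lambda_q(-\theta_q)$ otherwise. We consider two instances.

- Let $\kappa=b$ and $\lambda_q=\lambda$, and give the targets zero features. A feasible labeling puts label $1$ on a set of rulers with sum $(t,t^2)$, for an integer $0\le t<2^b$, and label $2$ on the other rulers. It gives target $q$ the label $\lambda(\beta_q(t))$. The comparator has $\mathbf w_1=(2t^*,-1,0,\dots,0)$, where $\beta_q(t^*)=\theta_q$ for all $q$, and all other weights zero.
- Let $\kappa=(K-1)d$. Target $q=(g,j)$ has features $e_j$ and may receive $\lambda_q(+1)=g$ or $\lambda_q(-1)=K$. Rulers must receive $K$. The comparator has $\mathbf w_g=(\theta_{g,j})_{j\in[d]}$ for $g<K$, and $\mathbf w_K=0$.

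For any score $s$, let $u_q(s)\in[-1,1]$ be the mean sign that $V_s$ assigns to a uniformly random position, conditioned on that position holding target $q$. The input marginal does not depend on $\theta$, so neither does the function $u_q$. With $A$ independent of $s$,
$$L(s)=A-\frac\gamma{4\kappa}\sum_q\theta_qu_q(s).$$
In both instances, the comparator assigns sign $\theta_q$ to target $q$ on complete tuples. By Lemma A.1, it has $\theta_qu_q\ge0.98$.

If $N\le\kappa/(10\gamma^2)$, neighboring sample laws have KL divergence at most $3N\gamma^2/(2\kappa)\le0.3$. Lemma A.2 then gives $\mathbb E[\theta_qu_q(\hat s)]\le0.4$ for every learner. The average excess error is at least $0.58\gamma/4>\epsilon$. Finally, $\max\{b,(K-1)d\}=\Omega(n+Kd)$. $\square$
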